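\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,enumitem}
\setenumerate[1]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
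\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pess}{\mathsf{Pess}}
\newcommand{\Nom}{\mathsf{Nom}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Randomness in Oracle-Based Robust Optimization Revisited:\\
an exponential gap between weak and strong algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust optimization with two black boxes: a solver for the nominal
problem and a routine that finds a worst-case scenario. Neither reports function
values or gradients. Pokutta and Xu distinguish strong algorithms, whose
guarantees survive an adversary who anticipates their coins, from weak ones. We
show that in this model the distinction decides whether convex problems can be
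solved with polynomially many calls.

In dimension $n$, every strong algorithm, and in particular every deterministic
one, needs $2^{\Omega(n^{1/3})}$ calls to reach an accuracy of order $n^{-1/3}$.
This holds for Lipschitz convex--concave functions on Euclidean balls, with
exact oracles and no ties. In contrast, we give a weak algorithm that reaches
accuracy $\varepsilon$ with $\mathrm{poly}(n,\log(1/\varepsilon))$ calls. It
needs convexity in the decision only. The uncertainty set is arbitrary, the
scenarios are never inspected, and the bound depends neither on the dimension of
the uncertainty nor on the number of constraints.
\end{abstract}

\section{Introduction}

This paper asks how much a method for robust optimization can gain by hiding its
coins from the adversary. Pokutta and Xu \cite{PX} call an online learner
\emph{strong} if its guarantee holds against an adversary who sees the
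randomness of the current round, and \emph{weak} if that randomness has to stay
private. They show that a published reduction from robust to nominal
optimization fails because it uses a weak learner where a strong one is needed.
That is a failure of one method, and they repair it. We show that the same
distinction governs the complexity of the underlying problem, over all methods.

A robust optimization problem has the form
\begin{equation}\label{eq:ro}
 \underset{\x\in\X}{\text{Minimize}}\ \ \phi(\x),\qquad
 \phi(\x):=\sup_{\bu\in\U}f(\x,\bu),
\end{equation}
with decisions $\X\subseteq\R^n$ and an uncertainty set $\U$. Often two programs
are already at hand: one optimizes $\x$ for given data, and the other finds the
worst data for a given $\x$. In adversarial training these are the training
routine and the attack. Ben-Tal, Hazan, Koren and Mannor \cite{BHKM} asked
whether \eqref{eq:ro} can be solved by calling a nominal solver. Their
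reductions, like those of \cite{CLSS,PX}, also pass values or gradients of $f$
to an online learner. We consider the fully black-box version of the question,
in which the algorithm sees the outputs of the two programs and nothing else.
For a zero-sum game this is the information that fictitious play uses.

\paragraph{Contribution.}
We determine whether polynomially many calls suffice. The answer is no for
strong algorithms and yes for weak ones.

\emph{A lower bound for all strong algorithms.} Our main result,
Theorem~\ref{thm:lower}, is that $2^{\Omega(n^{1/3})}$ calls are needed for an
accuracy of order $n^{-1/3}$, even if $f$ is convex--concave and every oracle
answer is the unique exact best response. More generally, a polynomial number of
calls requires $\Omega(n^{1/3})$ random bits that the adversary cannot see. The
main step is an online construction of a convex function whose subgradient at
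every query is close to a prescribed random vector, however the queries are
arranged.

\emph{A weak algorithm for one-sided problems.} Theorem~\ref{thm:upper} and
Corollary~\ref{cor:lip} give a randomized algorithm with
$\mathrm{poly}(n,\log(1/\varepsilon))$ calls. As in \cite{PX}, only the
$\x$-side has to be convex. The set $\U$ need not lie in a vector space, and the
algorithm handles scenarios only as names.

\emph{Multiple objectives.} Both results apply to systems of robust constraints
(Section~\ref{sec:multi}). The upper bound is independent of the number of
constraints. The lower bound covers every deterministic black-box variant of the
cutting-set method.

These are statements about oracle complexity, with computations over the reals.
The polynomial in the upper bound is too large for practical use, and we do not
know whether the exponent $1/3$ is optimal.

\section{Preliminaries and motivation}

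We write $[m]=\{1,\dots,m\}$, $\Delta(m)$ for the probability simplex in $\R^m$,
$\be_i$ for the unit vectors and $\B$ for the unit ball of $\R^n$. The norm
$\|\cdot\|$ is Euclidean; for matrices, and for pairs of a vector and a matrix,
it is the Euclidean norm of all entries. The optimal value of \eqref{eq:ro} is
$v$. Algorithms are assumed to be measurable.

\subsection{Conventional wisdom}

In the usual oracle models, randomness is not needed to solve convex problems
with polynomially many calls. If values or subgradients of $\phi$ are available,
deterministic methods suffice \cite{NY,GLS}. Exponential gaps between
deterministic and randomized query complexity are known for other tasks, such as
computing volumes \cite{BF,DFK} and correlated equilibria of many-player games
\cite{HN}. Exponential query lower bounds for min-max problems are known in the
absence of convexity \cite{BCCH}.

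Less is known when only best responses are available. Fictitious play converges
in matrix games \cite{Brown,Robinson}, and its continuous-time version converges
in convex--concave games \cite{HS}, but it can be exponentially slow under
adversarial tie-breaking \cite{DP}. The guarantee for the cutting-set method of
Mutapcic and Boyd \cite{MB} is exponential in the dimension. Perturbing the
payoffs helps \cite{DH}, but this changes the oracle. Goldberg and
Marmolejo-Coss\'io \cite{GM} introduced best-response query complexity for
bimatrix games, and obtained polynomial bounds when one player has a constant
number of strategies. The lower bounds of Hazan and Koren \cite{HK} and of Zhang
and Sandholm \cite{ZS} are polynomial in the number of pure strategies, which is
the dimension in our setting. None of these results shows whether a polynomial
number of calls is possible for \eqref{eq:ro}, with or without randomness.

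\subsection{A motivating counter example}

The nominal solver has to accept some form of mixed scenario. The following
variant of the example in \cite[Section~2.2]{PX} shows this for every algorithm.
Let $\X=\Delta(3)$, $\U=\{-1,1\}$ and
\[
 f_\pm(\x,u)=u(x_1-x_2)\pm x_3/2 .
\]
The two functions have the same worst-case scenarios at every $\x$. They also
have the same minimizers for each single scenario, namely $\be_1$ for $u=-1$ and
$\be_2$ for $u=1$. However, the error of $\x$ is at least $x_3/2$ for $f_+$ and
at least $(1-x_3)/2$ for $f_-$. No output is good for both. We therefore let the
solver take a distribution over scenarios, as in \cite{CLSS}.

\section{Weak and strong algorithms}

We use the one-sided convexity assumption of \cite{PX}.

\begin{assumption}[Problem structure]\label{ass:convex}
The set $\X\subseteq\R^n$ is compact and convex, $f(\cdot,\bu)$ is convex for
every $\bu\in\U$, and $\phi$ is finite.
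\end{assumption}

\begin{definition}[Oracles with tolerance $\tau\ge0$]\label{def:oracles}\
\begin{enumerate}
\item Given $\x\in\X$, the \emph{pessimization oracle} $\Pess(\x)$ returns
$\bu\in\U$ with $f(\x,\bu)\ge\phi(\x)-\tau$.
\item Given a finitely supported distribution $\nu$ on $\U$, the \emph{nominal
oracle} $\Nom(\nu)$ returns $\z\in\X$ with $\E_{\bu\sim\nu}f(\z,\bu)\le v+\tau$.
\end{enumerate}
The algorithm has no other access to $f$ and does not know $v$.
\end{definition}

Any $\tau$-minimizer of $\E_\nu f(\cdot,\bu)$ is a valid answer to $\Nom(\nu)$.
If $\U$ is convex and $f$ is concave in $\bu$, then by Jensen's inequality so is
any $\tau$-minimizer of $f(\cdot,\E_\nu\bu)$. In that case the two players'
ordinary best responses implement both oracles.

The next definition carries the terminology of \cite{PX} over from learners to
algorithms for \eqref{eq:ro}.

\begin{definition}
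Fix a class of instances, an accuracy $\varepsilon$ and $\delta\in(0,1)$. An
algorithm is \emph{weak} if, for every instance fixed in advance, its output
satisfies $\phi(\overline\x)\le v+\varepsilon$ with probability at least
$1-\delta$. The oracles may choose among valid answers using all coins drawn so
far. The algorithm is \emph{strong} if the same holds when the instance itself
may depend on the coins.
\end{definition}

A deterministic algorithm that is always correct is strong. Conversely, a strong
algorithm has a setting of its coins that succeeds on all instances, so it can
be made deterministic; compare \cite{BBKTW}.

\section{Minimax problems against an anticipatory adversary}\label{sec:lower}

In this section $\X=\U=\B$, and the algorithm knows these sets. It may ask for a
maximizer of $f(\x,\cdot)$ at any $\x\in\B$ and for a minimizer of
$f(\cdot,\bu)$ at any $\bu\in\B$. It sees the answers as vectors.

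\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$1\le k\le cn^{1/3}$ be an integer. Suppose that an algorithm makes at most $T$
calls and uses $b\ge0$ random bits, where $2^b(T+1)<2^k$. Then there is a
convex--concave $f\colon\B\times\B\to\R$, $1$-Lipschitz in each argument, such
that for every value of the random bits:
\begin{enumerate}
\item each call of the algorithm has a unique exact answer;
\item given these answers, the output satisfies
$\phi(\overline\x)\ge v+\frac1{32k}$.
\end{enumerate}
In particular, for small $\varepsilon$ and large $n$, strong algorithms need
$2^{\Omega(\min\{1/\varepsilon,\,n^{1/3}\})}$ calls.
\end{theorem}

The adversary answers the $t$-th call by a point $\z_t$ that does not depend on
the query $\y_t$ at all. It has to justify these answers afterwards. The first
lemma supplies the tangent planes of the justification.

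\begin{lemma}[Resisting sequence]\label{lem:resist}
Let $1\le k\le cn^{1/3}$, $N=2^k$ and $\alpha=1/(32k)$. Fix a rule that
determines $\y_t\in\B$ from $\z_1,\dots,\z_{t-1}$, for $t\in[N-1]$. Then there
are $\z_1,\dots,\z_N\in\B$ and $1$-Lipschitz affine functions
$\ell_1,\dots,\ell_{N-1}$ such that
\begin{enumerate}
\item $\ell_t(\y_t)\ge\alpha$ for all $t$;
\item $\ell_s(\y_t)<\ell_t(\y_t)$ whenever $\y_s\ne\y_t$;
\item $\ell_t(\z_s)\le2\alpha$ for all $s,t$, and $\ell_t(\z_s)\le-2\alpha$ if
$s>t$.
\end{enumerate}
\end{lemma}

Property (iii) says that later answers beat earlier ones, as in the game where
the larger number wins (see \cite{ZS}). We obtain it from the familiar dyadic
factorization of the greater-than matrix, compressed by random vectors (cf.\
\cite{ALSV}). This suggests a Gaussian slope $G_t$ for $\ell_t$ that is
independent of the past.

The difficulty is (ii). It must hold exactly, for far more than $n$ queries,
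which may be clustered at arbitrarily many scales. Lowering each new plane until
it clears the old queries would destroy (i) after polynomially many steps.
Instead, we give each query a height at which it wins a fraction about $1/(4N)$
of all Gaussian slopes. This fraction is so small that the heights never become
negative. By concentration of measure, the winning set nevertheless comes within
$O(\sqrt k)$ of $G_t$, whose length is about $\sqrt n$. A correction of that size
preserves (iii).

The second lemma turns the planes into an instance.

\begin{lemma}[Interpolation]\label{lem:interp}
In the situation of Lemma~\ref{lem:resist}, let $I,J\subseteq[N-1]$ be disjoint.
Suppose that the points $\y_t$, $t\in J$, are distinct, and likewise for $I$.
Then there is a convex--concave $f$ on $\B\times\B$, $1$-Lipschitz in each
argument and with $v=0$, such that
\begin{enumerate}
\item for $t\in J$, the only maximizer of $f(\y_t,\cdot)$ is $\z_t$, and
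$\phi(\y_t)\ge\alpha$;
\item for $s\in I$, the only minimizer of $f(\cdot,\y_s)$ is $\z_s$.
\end{enumerate}
\end{lemma}

The proofs are in Appendix~\ref{app:lower}. We add two comments.
\begin{enumerate}
\item The plane $\ell_t$ depends only on $\y_1,\dots,\y_t$ and on the
adversary's own randomness. The planes thus form an anticipatory sequence in the
sense of \cite{PX}: they use the algorithm's current coins but not its future
ones.
\item Coins that the adversary can see may be fixed before the theorem is
applied. Hence $b$ need only count the hidden bits. In particular, no
pseudorandom generator with a logarithmic seed can derandomize the algorithm of
the next section.
\end{enumerate}

\section{Minimax problems via hidden coins}\label{sec:upper}

We return to Assumption~\ref{ass:convex}, with $\U$ arbitrary. Suppose for now
that $\phi-v\le1$ on $\X$ and that we are given a full-dimensional simplex in
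$\X$. Corollary~\ref{cor:lip} removes both conditions for Lipschitz functions.

Let $D=n+1$. The algorithm maintains a simplex in $\X$, whose vertices
$\bp_1,\dots,\bp_D$ are the columns of a matrix $P$. Put
\[
 \bc=\one/D,\qquad H=\one^\perp\subseteq\R^D,\qquad
 W(\bl)=\phi(P\bl)-v\in[0,1]\quad(\bl\in\Delta(D)).
\]

\subsection{Warmup: descent without gradients}

Let $\hE$ be a weighted average over finitely many samples $\bl$ in the relative
interior of $\Delta(D)$, with $\hE\bl=\bc$. For each sample we call
$\bu=\Pess(P\bl)$. Let $\ell$ be a tangent plane of $f(\cdot,\bu)-v$ at $P\bl$,
so that
\begin{equation}\label{eq:tangent}
 \ell\le f(\cdot,\bu)-v\le\phi-v\ \text{ on }\X,\qquad
 \ell(P\bl)\ge W(\bl)-\tau .
\end{equation}
The algorithm never sees $\ell$.

A \emph{tilt} is a vector $\w\in H$ with $\|\w\|\le1$. Multiplying the weight of
each sample by $1+\ip{\w}{\bl}\ge0$ gives a probability distribution $\nu_\w$ on
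the returned scenarios. Given tilts $\w_s$, answers $\z_s=\Nom(\nu_{\w_s})$, a
probability vector $\pi$ and $h\in[0,1/2]$, define new vertices
\begin{equation}\label{eq:update}
 \bp_i^+=(1-2h)\bp_i+h\sum_s\pi_s\big[(1+w_{s,i})\,\z_s+(1-w_{s,i})\,P\bc\big].
\end{equation}
They are convex combinations of points of $\X$. Whatever tilts are used, the
move is downhill for the unseen planes.

\begin{lemma}[Descent]\label{lem:descent}
$\hE\big[\ell(P^+\bl)-\ell(P\bl)\big]\le-h\,\hE W(\bl)+3h\tau$.
\end{lemma}

With zero tilt, this is essentially a conditional gradient step on a randomly
smoothed objective, as in Lan \cite{Lan}. Methods of that kind have complexity
polynomial in $1/\varepsilon$. Two further problems arise at high accuracy.
First, $W$ may rise very steeply in a region that the samples miss. Second, the
points $\z_s$ may be exponentially far away compared with the size of the
simplex, which forces $h$ to be tiny.

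\subsection{Layered samples and balanced tilts}

For the first problem we sample from nested layers with geometric weights. Let
$K=\lceil\log_2(4/\varepsilon)\rceil$ and $\gamma=1/(KD)$. For $k\in[K]$ and
$i\in[D]$ put
\[
 \bc_{ki}=\Big(1-\frac kK\Big)\be_i+\frac kK\,\bc,\qquad
 \omega_k=\frac{2^k}{D(2^{K+1}-2)},\qquad\text{so that }\sum_{k,i}\omega_k=1 .
\]
Let $\bd_l=\be_l-\bc$ and $\bz=\sum_{l}\xi_l\bd_l$, where $\xi_1,\dots,\xi_D$ are
independent and uniform on $[-\gamma/4,\gamma/4]$. Then
$\|\bz\|_\infty\le\gamma/2$. Let $M_{ki}$ be the supremum of $W$ on
$\mathcal N_{ki}=\{\bl\in\bc+H:\|\bl-\bc_{ki}\|_\infty\le\gamma\}\subseteq\Delta(D)$,
and define
\[
 F^\circ=\sum_{k,i}\omega_kW(\bc_{ki}),\qquad
 F=\sum_{k,i}\omega_k\,\E W(\bc_{ki}+\bz),\qquad
 \overline M=\sum_{k,i}\omega_kM_{ki}.
\]
Our potential is $F$. Each layer bounds $W$ near the next layer inwards, so $F$
controls the suprema too.

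\begin{lemma}[Layers]\label{lem:layers}
$W(\bc)\le F^\circ\le F\le\overline M\le4F^\circ+\varepsilon/2$.
\end{lemma}

For the second problem we choose the tilts so that a short step enlarges the
simplex. Write $\z_s=P(\bc+\y_s)$ with $\y_s\in H$, and let
\begin{equation}\label{eq:Y}
 \overline\y=\sum_s\pi_s\y_s,\qquad Y=\sum_s\pi_s\y_s\w_s^\top,\qquad
 \sigma=\|(\overline\y,Y)\| .
\end{equation}
Roughly, the answers $\z_s$ deform the simplex by $h\sigma$ and add $h\tr Y$ to
its log-volume. We want the second quantity to be comparable to the first.

\begin{lemma}[Balancing]\label{lem:balance}
Suppose that a black box answers each tilt $\w$ by an arbitrary $\y\in H$ with
$\|\y\|\le\Lambda$, where $\Lambda\ge2$. With $O(n^4\log\Lambda)$ calls one can
find deterministically tilts $\w_s$, their answers $\y_s$ and a probability
vector $\pi$ such that $\sigma\le1+2\tr Y$.
\end{lemma}

The proof adapts the ``ellipsoid against hope'' of Papadimitriou and Roughgarden
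\cite{PR}, with cuts obtained from fixed points of affine maps as in
\cite{GGM,FP}.

\subsection{The algorithm}

Let $\Gamma\ge\ln(\vol\X/\vol P_0)$, where $P_0$ is the initial simplex. For
$\varepsilon,\delta\in(0,1/2]$ set
\[
 \beta=\frac1{192D},\qquad \eta=\frac{\beta}{500K^2D^4},\qquad
 \mu=\frac{\beta}{200KD^{3/2}},\qquad
 \tau_0(\varepsilon)=\frac{\beta\eta\varepsilon}6,
\]
\[
 T=\Big\lceil\frac{8\Gamma+\beta^{-1}\ln(1/\varepsilon)}{\eta}\Big\rceil,\qquad
 S=\Big\lceil\frac2{\mu^2}\ln\frac{4D^2T}\delta\Big\rceil,\qquad
 \Lambda=\sqrt D\,e^{\Gamma+2\eta T}.
\]
The algorithm cannot evaluate $F$. It maintains a number $Q$ that bounds $F$
with high probability.

\begin{algorithm}[h]
\caption{Robust Optimization via a Moving Simplex}\label{alg}
\begin{algorithmic}[1]
\REQUIRE oracles $\Pess$ and $\Nom$, simplex $P_0$ in $\X$, numbers
$\Gamma,\varepsilon,\delta$
\ENSURE point $\overline\x\in\X$
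\STATE $P\leftarrow P_0$, $Q\leftarrow1$
\WHILE{$Q>\varepsilon$}
\STATE draw independent copies $\bz_1,\dots,\bz_S$ of $\bz$
\STATE call $\Pess(P\bl)$ at all samples $\bl=\bc_{ki}\pm\bz_j$, each of weight
$\omega_k/(2S)$
\STATE apply Lemma~\ref{lem:balance} to $\w\mapsto\y$, where
$P(\bc+\y)=\Nom(\nu_\w)$
\STATE $h\leftarrow\eta/(\sigma+2D)$
\STATE $P\leftarrow P^+$ from \eqref{eq:update}, and
$Q\leftarrow(1-h/8+\beta\eta)\,Q$
\ENDWHILE
\STATE $\overline\x\leftarrow P\bc$
\end{algorithmic}
\end{algorithm}

A round with large $h$ lowers $Q$, and a round with small $h$ enlarges the
simplex. Since the simplex stays inside $\X$, there must be many rounds of the
first kind.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:convex} holds, $\phi-v\le1$ on $\X$, and the
oracles have tolerance $\tau\le\tau_0(\varepsilon)$. Then Algorithm~\ref{alg}
stops after at most $T=O((\Gamma+DK)K^2D^5)$ rounds. Each round makes
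$O(K^3D^6\log(DT/\delta))$ calls to $\Pess$ and $O(D^4(\Gamma+DK))$ calls to
$\Nom$. With probability at least $1-\delta$,
\[
 \phi(\overline\x)\le v+\varepsilon .
\]
\end{theorem}

\begin{corollary}\label{cor:lip}
Suppose that Assumption~\ref{ass:convex} holds, each $f(\cdot,\bu)$ is
$L$-Lipschitz, $\X$ has diameter at most $R$, and the oracles have tolerance at
most $\tau_0(\varepsilon/4)LR$. Given only $R$ and one point of $\X$, a weak
algorithm finds $\overline\x\in\X$ with $\phi(\overline\x)\le v+\varepsilon LR$,
with probability at least $1-\delta$, using
\[
 O\Big(n^{12}\log^7\frac n{\varepsilon\delta}\Big)
\]
oracle calls.
\end{corollary}

The proofs are in Appendix~\ref{app:upper}. We note three points.
\begin{enumerate}
\item The corollary applies to the instances and oracles of
Theorem~\ref{thm:lower}. At accuracy of order $n^{-1/3}$, weak algorithms thus
need only $n^{O(1)}$ calls, whereas strong ones need $2^{\Omega(n^{1/3})}$.
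\item Randomness is used in one place: the samples must be typical for $W$. The
adversary of Section~\ref{sec:lower} makes all of them atypical.
\item In adversarial training with a loss that is convex in the $n$ weights, a
scenario is a perturbed data set and $\Nom$ is training on weighted data. The
number of calls does not depend on the input dimension, the sample size or the
set of allowed perturbations.
\end{enumerate}

\section{Multiple objectives}\label{sec:multi}

As in \cite[Section~5]{PX}, consider $m$ robust objectives or constraints,
\begin{equation}\label{eq:multi}
 \underset{\x\in\X}{\text{Minimize}}\ \ \max_{i\in[m]}\ \sup_{\bu^i\in\U^i}f^i(\x,\bu^i).
\end{equation}
Let each $\U^i$ be convex, and let each $f^i$ be convex and $L$-Lipschitz in
$\x$ and concave in $\bu^i$. The maximum over $i$ is in general not concave in
$(\bu^1,\dots,\bu^m)$. Nevertheless, a solver for the ordinary nominal problem
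is enough.

\begin{corollary}\label{cor:multi}
Suppose that one routine returns a worst pair $(i,\bu^i)$ for a given $\x$, and
another minimizes $\max_if^i(\cdot,\bu^i)$ for given $\bu^1,\dots,\bu^m$, both
within the tolerance of Corollary~\ref{cor:lip}. Then the conclusion of that
corollary holds for \eqref{eq:multi}, independently of $m$ and of the sets
$\U^i$.
\end{corollary}

The cutting-set method \cite{MB} uses a more powerful solver, which satisfies
all scenarios found so far at once. This does not help a strong algorithm, even
for linear constraints.

\begin{corollary}\label{cor:cut}
Consider a finite feasible system of $1$-Lipschitz affine inequalities on $\B$.
One oracle returns the name of a most violated inequality at a given point.
Another returns some point of $\B$ satisfying all inequalities named so far. If
$k\le cn^{1/3}$ and $T+1<2^k$, then for every deterministic algorithm with $T$
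calls there are such a system and valid answers for which the output violates an
inequality by at least $1/(32k)$.
\end{corollary}

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$ and let
$G\sim\gamma_n$. We use three standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item $\Pr[\|G\|>2\sqrt n]\le e^{-n/2}$.
\item If the pairs $(G_i,Z_i)$, $i\in[n]$, are independent with standard normal
marginals and $0\le\rho\le\sqrt n$, then
$\Pr[\ip GZ>\E\ip GZ+\rho\sqrt n]\le2e^{-c_0\rho^2}$ for an absolute $c_0>0$.
This is Bernstein's inequality \cite[Section~2.8]{Ver}.
\item For a closed set $C$, $\E\,e^{\dist(G,C)^2/4}\le1/\gamma_n(C)$
\cite{Maurey}. Hence $\Pr[\dist(G,C)>\rho]\le e^{-\rho^2/4}/\gamma_n(C)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:resist}]
Let $\rho=C_0\sqrt k$ for a large absolute constant $C_0$, and let
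$c=(32C_0)^{-2/3}$. Then $k\le cn^{1/3}$ gives $\rho\le\alpha\sqrt n$.

\emph{Step 1: the answers.} Take a complete binary tree of depth $k$, with leaves
$1,\dots,N$ from left to right. Attach independent vectors $\g_e\sim\gamma_n$ to
its non-root nodes $e$. Let $\mathcal P(s)$ be the set of the $k$ non-root nodes
on the path to leaf $s$. For $t<N$, let $\mathcal R(t)$ be the set of right
siblings of the left children in $\mathcal P(t)$. It has between $1$ and $k$
elements. It meets $\mathcal P(s)$ in exactly one node if $s>t$, and in none if
$s\le t$. Put
\[
 Z_s=\frac1{\sqrt k}\sum_{e\in\mathcal P(s)}\g_e,\qquad
 G_t=-\frac1{\sqrt{|\mathcal R(t)|}}\sum_{e\in\mathcal R(t)}\g_e .
\]
Both have law $\gamma_n$. The vector $G_t$ is independent of $(Z_1,\dots,Z_t)$,
and $\E\ip{G_t}{Z_s}\le-n/k$ for $s>t$. Let $\z_s$ be the projection of
$Z_s/(2\sqrt n)$ onto $\B$. The rule now determines the queries $\y_t$.

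\emph{Step 2: the heights.} Let $p=1/(4N)$, $\y_0=0$ and $\theta_0=0$. Given
$\theta_0,\dots,\theta_{t-1}$, put
\[
 H_{t-1}(\ba)=\max_{0\le s<t}\big(\ip{\ba}{\y_s}-\theta_s\big)\ge0 .
\]
Let $\theta_t$ be the largest number for which the polyhedron
\[
 C_t=\{\ba:\ip{\ba}{\y_t}-\theta_t\ge H_{t-1}(\ba)\}
\]
has $\gamma_n(C_t)\ge p$. It exists because tail probabilities of the form
$\Pr[X\ge\theta]$ are left-continuous in $\theta$. By maximality, the set where
the defining inequality is strict has measure at most $p$. This set is
$\{H_t>H_{t-1}\}$. Since $H_0=0$, it follows that
$\gamma_n\{H_{t-1}>0\}\le Np=1/4$ for all $t$. Therefore
\[
 \gamma_n\{\ba:\ip{\ba}{\y_t}\ge0,\ H_{t-1}(\ba)=0\}\ge\tfrac12-\tfrac14\ge p,
\]
which shows that $\theta_t\ge0$.

\emph{Step 3: a good outcome.} The set $C_t$ is determined by
$Z_1,\dots,Z_{t-1}$, so it is independent of $G_t$. Consider the event that, for
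all $s$ and $t$,
\[
 \|G_t\|,\|Z_s\|\le2\sqrt n,\qquad
 \ip{G_t}{Z_s}\le\rho\sqrt n-\frac nk\,1_{\{s>t\}},\qquad
 \dist(G_t,C_t)\le\rho .
\]
By (G1)--(G3) it fails with probability at most
$2Ne^{-n/2}+2N^2e^{-c_0\rho^2}+4N^2e^{-\rho^2/4}$. Since $n\ge\rho^2=C_0^2k$,
this is less than $1$ for large $C_0$. Fix an outcome in the event. Then
$\z_s=Z_s/(2\sqrt n)$.

\emph{Step 4: the planes.} Let $\ba_t$ be the point of $C_t$ nearest to $G_t$,
and put $m_t(\y)=\theta_t+\ip{\ba_t}{\y-\y_t}$. The condition $\ba_t\in C_t$
says that
\begin{equation}\label{eq:below}
 m_t(\y_s)\le\theta_s\qquad(0\le s<t).
\end{equation}
The case $s=0$ gives $m_t(0)\le0$. Hence, for all $s\in[N]$,
\begin{equation}\label{eq:cross}
 m_t(\z_s)\le\ip{\ba_t}{\z_s}\le\ip{G_t}{\z_s}+\rho
 \le2\rho-\frac{\sqrt n}{2k}\,1_{\{s>t\}} .
\end{equation}
Let $j(t)$ maximize $m_j(\y_t)$ over $j\in[t]$. Then
$m_{j(t)}(\y_t)\ge m_t(\y_t)=\theta_t$, while $m_j(\y_t)\le\theta_t$ for $j>t$ by
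\eqref{eq:below}. Thus
\begin{equation}\label{eq:top}
 m_{j(t)}(\y_t)=\max_{j\in[N-1]}m_j(\y_t)\ge0 .
\end{equation}
Define
\[
 \ell_t(\y)=\alpha+\frac{m_{j(t)}(\y)+\rho\,(\|\y\|^2-\|\y-\y_t\|^2)}{4\sqrt n}.
\]
This function is affine, and its gradient has norm at most
$(2\sqrt n+3\rho)/(4\sqrt n)\le1$. By \eqref{eq:top}, property (i) holds and
$\ell_t(\y_t)-\ell_s(\y_t)\ge\rho\|\y_t-\y_s\|^2/(4\sqrt n)$, which gives (ii).
Finally, $s>t$ implies $s>j(t)$. So \eqref{eq:cross} gives
\[
 \ell_t(\z_s)\le\alpha+\frac{3\rho}{4\sqrt n}-\frac1{8k}1_{\{s>t\}}
 \le2\alpha-4\alpha\,1_{\{s>t\}},
\]
which is (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We enlarge both strategy sets. A lifted strategy of the $\x$-player is a pair
$\xi=(p,\x')$ with $p\in\R_+^I$ and $\|\x'\|\le1-\sum_sp_s$. A lifted strategy
of the $\bu$-player is a pair $\upsilon=(q,\bu')$ with $q\in\R_+^J$ and
$\|\bu'\|\le1-\sum_tq_t$. Both sets are compact and convex. Put
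\[
 \hat\x=\x'+\sum_{s\in I}p_s\z_s,\qquad \hat\bu=\bu'+\sum_{t\in J}q_t\z_t,
\]
\[
 \Phi(\xi,\upsilon)=\sum_{t\in J}q_t\ell_t(\hat\x)-\sum_{s\in I}p_s\ell_s(\hat\bu)
 +\sum_{s\in I,\,t\in J}p_sq_t\,\ell_s(\z_t).
\]
The function $\Phi$ is affine in each argument. Define
\[
 f(\x,\bu)=\min_\xi\max_\upsilon\big[\Phi(\xi,\upsilon)+\|\x-\hat\x\|-\|\bu-\hat\bu\|\big].
\]
The bracket is continuous, jointly convex in $(\x,\xi)$ and jointly concave in
$(\bu,\upsilon)$. Hence $f$ is convex in $\x$. By the minimax theorem the
minimum and the maximum can be exchanged, so $f$ is also concave in $\bu$. It is
clearly $1$-Lipschitz in each argument.

Choosing $\xi=(0,\x)$, respectively $\upsilon=(0,\bu)$, gives
\begin{equation}\label{eq:sandwich}
 \min_\xi\Big[\|\x-\hat\x\|-\sum_sp_s\ell_s(\bu)\Big]\le f(\x,\bu)\le
 \max_\upsilon\Big[\sum_tq_t\ell_t(\x)-\|\bu-\hat\bu\|\Big].
\end{equation}
For $\upsilon=(\be_t,0)$ we have $\hat\bu=\z_t$ and $\Phi=\ell_t(\hat\x)$. For
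$\xi=(\be_s,0)$ we have $\hat\x=\z_s$ and
\[
 \Phi=\sum_tq_t\big(\ell_t(\z_s)+\ell_s(\z_t)\big)-\ell_s(\hat\bu)\le-\ell_s(\hat\bu),
\]
by Lemma~\ref{lem:resist}(iii) and $s\ne t$. Since the planes are
$1$-Lipschitz, these two choices give
\begin{equation}\label{eq:atoms}
 f(\x,\z_t)\ge\ell_t(\x)\quad(t\in J),\qquad
 f(\z_s,\bu)\le-\ell_s(\bu)\quad(s\in I).
\end{equation}

Let $t\in J$ and $\x=\y_t$. By Lemma~\ref{lem:resist}(i) and (ii), the right side
of \eqref{eq:sandwich} is at most $\ell_t(\y_t)$. Equality requires $q=\be_t$
and $\bu=\hat\bu=\z_t$. Together with \eqref{eq:atoms}, this shows that $\z_t$
is the only maximizer and that $\phi(\y_t)=\ell_t(\y_t)\ge\alpha$. In the same
way, for $s\in I$ and $\bu=\y_s$ the left side of \eqref{eq:sandwich} is at
least $-\ell_s(\y_s)$, with equality only if $\x=\z_s$. This proves (ii).

Finally, all planes are negative at $\z_N$. So \eqref{eq:sandwich} gives
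$f(\z_N,\bu)\le0\le f(\x,\z_N)$ for all $\x$ and $\bu$, and $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm for each of the $2^b$ seeds in turn. End each run with a
pessimization call at its output, and answer repeated calls from memory. This is
a deterministic procedure with at most $2^k-1$ distinct calls. Answer the $t$-th
distinct call by $\z_t$ and let $\y_t$ be its argument, with $\y_t=0$ if there is
no such call. This defines a rule to which Lemma~\ref{lem:resist} applies.

Let $J$ index the pessimization calls and $I$ the nominal calls, and take $f$
from Lemma~\ref{lem:interp}. Every answer is the unique correct one for $f$, so
the simulated runs are the true runs on $f$. Every output equals some $\y_t$ with
$t\in J$, and thus has error at least $\alpha=1/(32k)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
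By \eqref{eq:update} and since $\ell$ is affine,
\[
 \ell(P^+\bl)-\ell(P\bl)=-2h\,\ell(P\bl)+h\sum_s\pi_s
 \big[(1+\ip{\w_s}{\bl})\ell(\z_s)+(1-\ip{\w_s}{\bl})\ell(P\bc)\big].
\]
The factors $1\pm\ip{\w_s}{\bl}$ are nonnegative and have average $1$. We bound
the three terms using \eqref{eq:tangent}. First,
$\hE\ell(P\bl)\ge\hE W-\tau$. Second, the guarantee of $\Nom$ gives
$\hE[(1+\ip{\w_s}{\bl})\ell(\z_s)]\le\tau$. Third,
$\ell(P\bc)\le W(\bc)\le\hE W$ by Jensen's inequality. Adding these bounds proves
the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
The first two inequalities follow from Jensen's inequality, and the third is
immediate. For the last, let $k\ge2$. Every $\bl\in\bc+H$ is the affine
combination
\[
 \bl=\sum_ja_j(\bl)\,\bc_{k-1,j},\qquad
 a_j(\bl)=\frac{\lambda_j-(k-1)\gamma}{1-(k-1)/K}.
\]
All coordinates of $\bc_{ki}$ are at least $k\gamma$. Hence
$0\le a_j(\bl)\le2a_j(\bc_{ki})$ for $\bl\in\mathcal N_{ki}$. Since $W$ is convex
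and nonnegative, $M_{ki}\le2\sum_ja_j(\bc_{ki})W(\bc_{k-1,j})$. From
$\sum_i\bc_{ki}=\one$ we get $\sum_ia_j(\bc_{ki})=1$, and so
\[
 \omega_k\sum_iM_{ki}\le4\omega_{k-1}\sum_jW(\bc_{k-1,j}).
\]
The layers $k\ge2$ therefore contribute at most $4F^\circ$ to $\overline M$. The
layer $k=1$ contributes at most $D\omega_1\le2^{1-K}\le\varepsilon/2$, because
$W\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Consider pairs $\theta=(\ba,C)$ of a vector $\ba\in H$ and a linear map
$C\colon H\to H$. They form a space of dimension $q=n^2+n$. Let $\Theta$ be its
ball of radius $1/2$. We run the central-cut ellipsoid method starting from
$\Theta$. Each cut multiplies the volume by at most $e^{-1/(2q+2)}$ \cite{GLS}.

If the current center is outside $\Theta$, we cut with a halfspace containing
$\Theta$. If it is $(\ba,C)\in\Theta$, we submit $\w_s=(I-C)^{-1}\ba$, which has
norm at most $1$, and receive $\y_s$. If $\y_s=0$, we put all of $\pi$ on $s$ and
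are done. Otherwise the affine function
\[
 \psi_s(\ba',C')=\ip{\y_s}{\w_s-\ba'-C'\w_s}
\]
is nonconstant and vanishes at the center, and we keep the half where
$\psi_s\le0$. Note that $|\psi_s|\le2\Lambda$ on $\Theta$.

We stop after more than $2q(q+1)\ln(4\Lambda+1)$ cuts. Suppose that some
$\theta\in\Theta$ had $\psi_s(\theta)\le-1/2$ for all $s$. With
$t=1/(4\Lambda+1)$, every $\psi_s$ would be nonpositive on the ball
$(1-t)\theta+t\Theta\subseteq\Theta$. This ball would survive all cuts, although
its volume exceeds that of the final ellipsoid. Hence
$\min_\Theta\max_s\psi_s\ge-1/2$. By the minimax theorem there is a probability
vector $\pi$ with
\[
 -\tfrac12\le\min_\Theta\sum_s\pi_s\psi_s=\tr Y-\tfrac12\sigma .
\]
It can be found by solving a second-order cone program.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:update} and \eqref{eq:Y}, $P^+=P(I+A)$ with
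\[
 A=h\big(\overline\y\one^\top+Y-2I+2\bc\one^\top\big).
\]
The $j$-th column of $A$ is $h(\overline\y+Y\be_j-2\bd_j)\in H$. Its
$\ell_1$-norm is at most
\[
 \sqrt D\,h(\sqrt2\sigma+2)\le\kappa:=2\sqrt D\,\eta .
\]
Note that $\kappa\le\gamma/2$ and $h\le\eta/(2D)\le1/3$.

\emph{Step 1: the number of rounds.} On $H$, the map $A$ acts as $E=hY-2hI$. We
have $\|E\|\le h(\sigma+2\sqrt n)\le\eta$. By Lemma~\ref{lem:balance},
\[
 \tr E\ge h\Big(\frac{\sigma-1}2-2n\Big)\ge\frac\eta2-3Dh .
\]
The power series of the logarithm gives $\ln\det(I+E)\ge\tr E-\|E\|^2$ when
$\|E\|\le1/2$. Therefore
\begin{equation}\label{eq:vol}
 \ln\vol P^+-\ln\vol P\ge\eta/4-3Dh\ge-2\eta .
\end{equation}
So $\vol\X/\vol P\le e^{\Gamma+2\eta T}$ during the first $T$ rounds. Each
barycentric coordinate of a point of $\X$ is, up to sign, the volume of a simplex
in $\X$ divided by $\vol P$. The vector $\y$ is the orthogonal projection of the
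coordinate vector onto $H$. Thus $\|\y\|\le\Lambda$, and by induction
Lemma~\ref{lem:balance} applies in each of these rounds.

Suppose that $T$ rounds are completed, with step sizes $h_1,\dots,h_T$. The
simplex stays in $\X$, so summing \eqref{eq:vol} gives
$\sum_th_t\ge(\eta T-4\Gamma)/(12D)$. Then
\[
 \ln Q\le\beta\eta T-\frac18\sum_th_t\le\beta\eta T-2\beta(\eta T-4\Gamma)
 \le\ln\varepsilon,
\]
and the algorithm stops. A round makes $2SKD$ calls to $\Pess$ and
$O(n^4\log\Lambda)$ calls to $\Nom$, which gives the stated counts.

\emph{Step 2: local linearization.} Fix a round and condition on everything
before it, so that $W$ is fixed. For a possible sample $\bl=\bc_{ki}+\bz$, define
$\g=\g(\bl)\in\R^D$ and $r_l=r_l(\bl)\ge0$ by
\[
 W(\bl\pm\kappa\bd_l)=W(\bl)\pm\kappa g_l+r_l/2,
\]
and let $r=\max_lr_l$. Let $\mathbf b\in H$ with $\|\mathbf b\|_1\le\kappa$. Since
$\mathbf b=\sum_lb_l\bd_l$, the point $\bl+\mathbf b$ is a convex combination of
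$\bl$ and the points $\bl\pm\kappa\bd_l$. This gives
\begin{equation}\label{eq:lin1}
 W(\bl+\mathbf b)-W(\bl)\le\ip{\g}{\mathbf b}+r/2 .
\end{equation}
If $\ell$ satisfies \eqref{eq:tangent}, then
$\ell(P(\bl-\mathbf b))-\ell(P\bl)\le W(\bl-\mathbf b)-W(\bl)+\tau$. Applying
\eqref{eq:lin1} to $-\mathbf b$, we obtain
\begin{equation}\label{eq:lin2}
 \ip{\g}{\mathbf b}\le\ell(P(\bl+\mathbf b))-\ell(P\bl)+r/2+\tau .
\end{equation}

The function $t\mapsto W(\bl+t\bd_l)$ is convex on $[-\gamma/2,\gamma/2]$ with
values in $[0,M_{ki}]$. Hence
\begin{equation}\label{eq:diff}
 |W(\bl\pm\kappa\bd_l)-W(\bl)|\le\frac{2\kappa M_{ki}}\gamma,\qquad
 |g_l|\le\frac{2M_{ki}}\gamma,\qquad r\le\frac{4\kappa M_{ki}}\gamma .
\end{equation}
On average $r$ is much smaller, by an argument similar to one in \cite{LSV}. Fix
all noise coordinates except $\xi_l=t$, let $\chi(t)$ be the resulting value of
$W$, and put $\nabla(t)=\chi(t+\kappa)-\chi(t)$. The mean of $r_l$ over $t$ is
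\[
 \frac2\gamma\int_{-\gamma/4}^{\gamma/4}\big(\nabla(t)-\nabla(t-\kappa)\big)\,dt
 =\frac2\gamma\Big(\int_{\gamma/4-\kappa}^{\gamma/4}\nabla
 -\int_{-\gamma/4-\kappa}^{-\gamma/4}\nabla\Big)\le\frac{8\kappa^2M_{ki}}{\gamma^2}.
\]
Here we used that both integrands are forward or backward differences at possible
samples, so that \eqref{eq:diff} applies. From now on, $\E$ averages over $\bz$
and over $(k,i)$ with weights $\omega_k$. Summing over $l$ gives
\begin{equation}\label{eq:Er}
 \E r\le8D\kappa^2\overline M/\gamma^2 .
\end{equation}

\emph{Step 3: sampling.} The empirical average $\hE$ is the mean of $S$
independent blocks, one for each noise vector, and each block is unbiased for
$\E$. Since $\lambda_j\le2(\bc_{ki})_j$, the average of $g_l\lambda_j$ within a
block has absolute value at most
\[
 B_j=\frac4\gamma\sum_{k,i}\omega_kM_{ki}(\bc_{ki})_j .
\]
The average of $r$ within a block is at most
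$B:=4\kappa\overline M/\gamma=\kappa\sum_jB_j$. By Hoeffding's inequality,
except with probability $2(D^2+1)e^{-S\mu^2/2}\le\delta/T$, we have
$|(\hE-\E)g_l\lambda_j|\le\mu B_j$ for all $l,j$ and $|(\hE-\E)r|\le\mu B$.

This event does not involve the oracle answers of the round. On it,
\begin{equation}\label{eq:unif}
 |(\hE-\E)\ip{\g}{A\bl}|\le\sum_{l,j}|A_{lj}|\,\mu B_j\le\mu B
\end{equation}
holds simultaneously for all matrices $A$ whose columns have $\ell_1$-norm at
most $\kappa$. In particular it holds for the matrix chosen in this round.

\emph{Step 4: the invariant.} Suppose that $F\le Q$ and $Q>\varepsilon$ at the
start of the round, and that the event of Step~3 occurs. The samples come in
pairs $\bc_{ki}\pm\bz_j$, so $\hE\bl=\bc$ and $\hE W\ge F^\circ$. Let $F^+$ be
the potential of $P^+$. We apply \eqref{eq:lin1}, \eqref{eq:unif},
\eqref{eq:lin2} and Lemma~\ref{lem:descent} in turn, with $\mathbf b=A\bl$:
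\begin{align*}
 F^+-F&\le\E\ip{\g}{A\bl}+\tfrac12\E r\\
 &\le\hE\ip{\g}{A\bl}+\mu B+\tfrac12\E r\\
 &\le\hE\big[\ell(P^+\bl)-\ell(P\bl)\big]+\tau+\tfrac32\mu B+\E r\\
 &\le-hF^\circ+2\tau+\tfrac32\mu B+\E r .
\end{align*}
Lemma~\ref{lem:layers} gives $F^\circ\ge F/4-Q/8$ and $\overline M\le5Q$. By
\eqref{eq:Er} and the choice of parameters, each of
\[
 2\tau,\qquad \tfrac32\mu B\le60\mu KD^{3/2}\eta Q,\qquad
 \E r\le160K^2D^4\eta^2Q
\]
is at most $\beta\eta Q/3$. Therefore
\[
 F^+\le(1-h/4)F+(h/8+\beta\eta)Q\le(1-h/8+\beta\eta)Q .
\]
So $F\le Q$ is preserved. It holds initially, and hence it holds throughout with
probability at least $1-\delta$. At termination,
$\phi(\overline\x)-v=W(\bc)\le F\le Q\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Write $\tau_0=\tau_0(\varepsilon/4)$, and let $\varrho=\tau_0R/2$ and
$\Sigma=\operatorname{conv}\{0,\be_1,\dots,\be_n\}$. On $\X'=\X+\varrho\Sigma$
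define
\[
 f'(\x,\bu)=\min_{\y\in\X}\big[f(\y,\bu)+L\|\x-\y\|\big].
\]
This is a convex $L$-Lipschitz extension of $f(\cdot,\bu)$. Its worst-case
function $\phi'$ is an $L$-Lipschitz extension of $\phi$, with minimum
$v'\in[v-L\varrho,v]$. Also $\phi'-v'\le2LR$ on $\X'$.

Let $\x_0$ be the given point. Run Algorithm~\ref{alg} for $f'/(2LR)$ with
accuracy $\varepsilon/4$, starting from the simplex $\x_0+\varrho\Sigma$. Since
$\vol\X'\le(2R)^n$, we may take
$\Gamma=n\ln(4n/\tau_0)=O(n\log(n/\varepsilon))$.

Every point $\x$ used by the algorithm is a known convex combination of the
initial vertices and of nominal answers. Replacing the initial vertices by $\x_0$
gives a point $\check\x\in\X$ with $\|\x-\check\x\|\le\varrho$. We answer a
pessimization call at $\x$ by $\Pess(\check\x)$ and leave nominal calls
unchanged. This implements both oracles for $f'$ with tolerance at most
$\tau_0LR+2L\varrho=2LR\tau_0$, as Theorem~\ref{thm:upper} requires. If $\x$ is
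the output of that run, we return $\check\x$. With probability at least
$1-\delta$,
\[
 \phi(\check\x)\le v'+\varepsilon LR/2+L\varrho\le v+\varepsilon LR .
\]
The number of calls follows by substituting $\Gamma$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:multi}}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Take the pairs $(i,\bu^i)$ as scenarios, with $f(\x,(i,\bu^i))=f^i(\x,\bu^i)$.
The first routine is then $\Pess$. Given $\nu$, let $\overline\bu^i$ be the
conditional mean of $\bu^i$ given the index $i$, or any fixed point of $\U^i$ if
$i$ has probability zero. Let $\z$ be the answer of the second routine to
$\overline\bu^1,\dots,\overline\bu^m$. By concavity,
\[
 \E_\nu f^i(\z,\bu^i)\le\max_if^i(\z,\overline\bu^i)
 \le\min_{\x\in\X}\max_if^i(\x,\overline\bu^i)+\tau\le v+\tau .
\]
This implements $\Nom$, so Corollary~\ref{cor:lip} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
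Append a pessimization call at the output, and answer repeated pessimization
calls from memory. Number the remaining calls. If call $t$ is a pessimization
call, let $\y_t$ be its argument and return the name $t$. Otherwise put $\y_t=0$
and return $\z_t$. Apply Lemma~\ref{lem:resist}, and take the system
$\ell_t(\x)\le0$, where $t$ ranges over the pessimization calls.

By (ii), each name is that of the most violated inequality. By (iii), $\z_s$
satisfies all inequalities named before call $s$, and $\z_N$ satisfies all of
them. By (i), the output violates one of them by at least $1/(32k)$.
\end{proof}

\end{document}
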